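Claude

*Autonomous unpublished manuscript*

UDC 519.35

MATHEMATICS

# A SHORT PROOF OF SOTSKOV'S NECESSARY CONDITION FOR A MINIMAX WITH COUPLED VARIABLES

Sotskov ([1], Theorem 1) gave a multiplier condition for a minimax with coupled variables in Banach spaces. It concerns regular constraints and a concave inner problem whose solution is stable. This note proves that theorem in full, under its original hypotheses, without differentiating the maximum function. Theorem 2 of [1] follows from the same argument.

The proof outlined in [1] has three stages. It establishes that the maximum function has directional derivatives, deduces an inf–sup condition, and dualizes that condition by means of supporting functionals. The shortest route we know through the later literature also computes the derivative, by a formula of Gol'shtein's type ([3, 4]; [5], Theorem 4.24). The Dubovitskii–Milyutin rule for dual cones [2] and an existence proof for multipliers must then be added. For recent finite-dimensional results see [6, 7].

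Two observations shorten the proof. First, only an upper bound for the maximum function is needed, and each multiplier gives one by the mean value theorem. The matching lower bound and the inf–sup condition drop out. Second, every statement about dual cones is a case of one separation argument. This includes the existence of multipliers in the degenerate case, which reduces to the boundedness of a single section of a cone.

The individual devices are classical. Assertion 1 is a form of Lagrange duality under Slater's condition, Step 2 uses the iteration of Lyusternik and Graves, and Step 3 is the elementary half of the argument behind Gol'shtein's formula [3–5]. Beyond elementary calculus and convexity, we use only the open mapping theorem and the separation of a point from an open convex set.

**Problem (1), (2).** Let $Y,X,Z$ be real Banach spaces, and write $z=(y,x)$. Let $H:Y\times X\to Z$ be continuously differentiable, and let $F:Y\times X\to\mathbb R$ be convex and continuous. In [1], $F=\max_\alpha f_\alpha$, with the $f_\alpha$ convex and uniformly Lipschitz on bounded sets. Put

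$$\mathfrak M(y)=\{x\mid H(y,x)=0,\ F(y,x)\le0\}.$$

When $\mathfrak M(y)\ne\emptyset$, let $P(y)$ maximize a given function $\psi(y,\cdot)$ on $\mathfrak M(y)$, and put $v(y)=\psi(y,P(y))$. Over these $y$ we consider the problems

$$\varphi(y,P(y))\to\min, \tag{1}$$

$$v(y)\to\min. \tag{2}$$

Fix $z^*=(y^*,x^*)$ with $x^*=P(y^*)$. Derivatives written without an argument are taken at $z^*$. As in [1], we assume throughout that $H'_x$ maps $X$ onto $Z$, and that $F(z^*+h)<0$ for some $h\in\ker H'$. Set

$$\mathcal K=\{h\mid F(z^*+\lambda h)<0\ \text{for some }\lambda>0\},\qquad L=\ker H',\qquad K=\mathcal K\cap L,$$

$$K(\bar y)=\{\bar x\mid(\bar y,\bar x)\in K\},\qquad \overline K(\bar y)=\{\bar x\mid(\bar y,\bar x)\in\overline K\}.$$

For a cone $C$, the set of continuous linear functionals nonnegative on $C$ is denoted by $C^*$.

The cone $\mathcal K$ is generated by an open convex set, so it is open and convex. By assumption $K\neq\emptyset$. Convexity of $F$ gives two further facts:

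$$F(z)\le0\ \Longrightarrow\ z-z^*\in\overline{\mathcal K}, \tag{3}$$

$$h_t\to h\in\mathcal K\ \text{ as } t\downarrow0\ \Longrightarrow\ F(z^*+th_t)<0\ \text{ for small }t>0. \tag{4}$$

For (3), approach $z$ along a segment from a point where $F<0$. For (4), choose $\lambda>0$ with $F(z^*+\lambda h)<0$. Then $F(z^*+th_t)\le(t/\lambda)F(z^*+\lambda h_t)<0$ for small $t$.

**Assertion 1.** *Let $T:E\to W$ be a continuous linear surjection of Banach spaces, $C\subset E$ an open convex cone, $\ell\in E^*$ and $b\in T(C)$. Suppose that*

$$m=\inf\{\ell h\mid h\in C,\ Th=b\}>-\infty .$$

*Then there is $\mu\in W^*$ with $\ell+\mu T\in C^*$ and $m+\mu b\le0$.*

**Proof.** The set $U=\{(Th,r)\mid h\in C,\ r>\ell h\}$ is convex, is open by the open mapping theorem, and does not contain $(b,m)$. Hence there are $\mu\in W^*$ and $\kappa\in\mathbb R$ with

$$\mu(Th-b)+\kappa(r-m)>0\quad\text{on }U.$$

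Taking $Th=b$ shows that $\kappa>0$, so we may take $\kappa=1$. Then $(\ell+\mu T)h\ge m+\mu b$ on $C$. Replace $h$ by $sh$, and let $s\to\infty$ and $s\to0$. ∎

**Theorem 1** ([1]). *Assume the following.*

*(A) The operator $H(y,\cdot)$ is linear, or more generally affine, for each $y$. The function $\psi$ is continuously differentiable, is concave in $x$, and has a unique maximizer $P(y)$ on each nonempty $\mathfrak M(y)$. Moreover, $P(y)\to x^*$ as $y\to y^*$ with $\mathfrak M(y)\neq\emptyset$.*

*(B) If $K(0)=\emptyset$, then $\overline K(0)=\{0\}$, and the Hausdorff distance between $\overline K(\bar y)$ and $\overline K(0)$ tends to zero as $\bar y\to0$ in $\operatorname{Pr}_YK$.*

*Let $y^*$ solve the minimax problem (2). Then there exist $w_1=(y_1^*,x_1^*)\in\mathcal K^*$ and $w_2=(y_2^*,x_2^*)\in L^*$ such that*

$$\psi'_x+x_1^*+x_2^*=0. \tag{5}$$

*For every such pair, the functional $p=\psi'_y+y_1^*+y_2^*$ satisfies*

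$$(p,0)\in\mathcal K^*+L^*. \tag{6}$$

*If $K(0)\ne\emptyset$, then (6) is equivalent to $p=0$.*

**Proof.** *Step 1. Multipliers exist.* The functional $\psi'_x$ is bounded above on some nonempty section $K(\bar y)$. Indeed, if $K(0)=\emptyset$, then by (B) any sufficiently small $\bar y\in\operatorname{Pr}_YK$ has a bounded section. If $K(0)\ne\emptyset$, take $\bar y=0$. For $\bar x\in K(0)$ and small $t>0$, affinity and (4) give $x^*+t\bar x\in\mathfrak M(y^*)$, so $\psi'_x\bar x\le0$.

Apply Assertion 1 with

$$C=\mathcal K,\qquad \ell=-\psi',\qquad Th=(\operatorname{Pr}_Yh,\,H'h),\qquad b=(\bar y,0).$$

The map $T$ is onto $Y\times Z$ because $H'_x$ is onto. We obtain $q\in Y^*$ and $\nu\in Z^*$ with $w_1=-\psi'+(q,0)+\nu H'\in\mathcal K^*$. Together with $w_2=-\nu H'\in L^*$, this satisfies (5), with $p=q$.

*Step 2. Directions in $K$ are feasible.* Let $h=(\bar y,\bar x)\in K$ and $y_t=y^*+t\bar y$. We show that for small $t>0$ there is $u_t=o(t)$ with

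$$x^*+t\bar x+u_t\in\mathfrak M(y_t). \tag{7}$$

By the open mapping theorem, there is $c>0$ such that every $\zeta\in Z$ has a preimage under $H'_x$ of norm at most $c\|\zeta\|$. The linear part $A_t=H'_x(y_t,x^*)$ of $H(y_t,\cdot)$ tends to $H'_x$ in norm. So for small $t$ this preimage solves $A_tu=\zeta$ up to a residual of norm at most $\|\zeta\|/2$. Repeating with the residuals and summing gives an exact solution with $\|u\|\le2c\|\zeta\|$.

Take $\zeta=-H(z^*+th)=o(t)$. The resulting $u_t$ satisfies the equality constraint, and the inequality constraint holds by (4).

*Step 3. Each multiplier bounds $v$ from above.* Let $w_1,w_2$ be any pair satisfying (5). Since $w_2$ vanishes on $L$, Assertion 1 with $C=Y\times X$, $\ell=w_2$, $T=H'$ and $b=0$ gives $w_2=\mu H'$ for some $\mu\in Z^*$. Put

$$\Lambda(z)=\psi(z)+w_1(z-z^*)+\mu H(z).$$

By (3), $\psi\le\Lambda$ at feasible points, with equality at $z^*$. By (5), $\Lambda'(z^*)=(p,0)$. Hence the concave function $\Lambda(y^*,\cdot)$ attains its maximum over all of $X$ at $x^*$.

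Let $\bar y\in\operatorname{Pr}_YK$. By Step 2, $x_t=P(y_t)$ is defined for small $t>0$, and by (A) it tends to $x^*$. The mean value theorem gives $\theta_t\in(0,1)$ with

$$
\begin{aligned}
v(y_t)-v(y^*)&\le\Lambda(y_t,x_t)-\Lambda(y^*,x^*)\\
&\le\Lambda(y_t,x_t)-\Lambda(y^*,x_t)\\
&=t\,\Lambda'_y(y^*+\theta_tt\bar y,\,x_t)\,\bar y=t\,p\bar y+o(t).
\end{aligned}\tag{8}
$$

*Step 4. Conclusion.* Since $y^*$ solves (2), the left side of (8) is nonnegative. Thus $(p,0)\ge0$ on $K$. Assertion 1 with $C=\mathcal K$, $\ell=(p,0)$, $T=H'$ and $b=0$ gives (6).

Finally, suppose that (6) holds and $\bar x\in K(0)$. The functional $(p,0)$ is nonnegative on $K$, which is open in $L$, and it vanishes at $(0,\bar x)\in K$. It therefore vanishes on $L$. Since $H'_x$ is onto, $\operatorname{Pr}_YL=Y$, so $p=0$. Conversely, $p=0$ trivially implies (6). ∎

**Remark 1.** Minimality of $y^*$ was used only in Step 4, where a local minimum suffices. Uniqueness of the maximizer was not used, and concavity was used only for $\psi(y^*,\cdot)$.

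Hypothesis (B) entered only in Step 1. Without it, (5) is solvable if and only if $\psi'_x$ is bounded above on some nonempty section $K(\bar y)$. Sufficiency is Step 1. Necessity holds because (5) implies $\psi'(\bar y,\bar x)\le p\bar y$ on $K$.

**Remark 2.** When $\overline K(0)=\{0\}$, concavity can be dropped from Theorem 1 (compare [1], Remark 1). In this case $\|\bar x\|\le c\|\bar y\|$ on $K$ for some $c$. If $K(0)=\emptyset$, this follows from (B) by homogeneity. Otherwise $K(0)=\{0\}$ is open in $\ker H'_x$, so $H'_x$ is invertible.

Fix $h=(\bar y,\bar x)\in K$ and put $d=(y_t,P(y_t))-z^*$. Then $d\in\overline{\mathcal K}$, $d\to0$ and $H'd=o(\|d\|)$. So $d+(0,u)\in L$ for some $u=o(\|d\|)$. For fixed $\delta>0$ and small $t$ with $d\neq0$, we have $d+(0,u)+\delta\|d\|h\in K$. Therefore

$$\|P(y_t)-x^*\|\le ct\|\bar y\|+\delta\|d\|\,(c\|\bar y\|+\|\bar x\|)+o(\|d\|).$$

Choosing $\delta$ small gives $d=O(t)$. The bound $v(y_t)-v(y^*)\le t\,p\bar y+o(t)$ now follows from differentiability of $\Lambda$ at $z^*$ alone.

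The same steps apply to problem (1).

**Theorem 2** ([1]). *Assume (A) and (B), and let $\varphi$ be continuously differentiable. Suppose also that:*

*a) for some $k>0$, we have $|\varphi(y,x)-\varphi(y,x')|\le k|\psi(y,x)-\psi(y,x')|$ whenever $x,x'\in\mathfrak M(y)$;*

*b) for each $\bar y\in\operatorname{Pr}_YK$, the functional $\psi'(\bar y,\cdot)$ attains its maximum on $\overline K(\bar y)$.*

*Let $\Gamma$ consist of the pairs $(\bar y,\bar x)$ with $\bar y\in\operatorname{Pr}_YK$ and $\bar x\in\overline K(\bar y)$ a maximizer in b). If $y^*$ solves (1), then $\inf_{h\in\Gamma}\varphi'h=0$.*

**Proof.** Let $h=(\bar y,\bar x)\in\Gamma$, and carry out Step 1 with this $\bar y$. The inequality $m+\mu b\le0$ of Assertion 1 gives $p\bar y\le\psi'h$.

Take any $g\in K$ with first component $\bar y$. By (7), there are feasible points $z_t=z^*+tg+o(t)$ with first component $y_t$. By a) and (8),

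$$\varphi(z^*)\le\varphi(y_t,P(y_t))\le\varphi(z_t)+k\bigl(v(y_t)-\psi(z_t)\bigr)\le\varphi(z^*)+t\bigl(\varphi'g+k\psi'(h-g)\bigr)+o(t).$$

Hence $\varphi'g+k\psi'(h-g)\ge0$. Replace $g$ by $(1-s)h+sg\in K$ and let $s\downarrow0$. This gives $\varphi'h\ge0$. The set $\Gamma$ is nonempty and invariant under positive scaling, so the infimum is zero. ∎

**Example.** The Hausdorff condition in (B) cannot simply be deleted. Let $Y=\mathbb R$, $X=\ell^2$, $Z=\{0\}$, and

$$F(y,x)=\max_{n\ge1}\frac{|x_n|}{n}-y,\qquad \psi(y,x)=\sum_{n\ge1}\frac{x_n}{n}-\|x\|^2 .$$

The set $\mathfrak M(y)$ is nonempty exactly when $y\ge0$. In that case $P(y)_n=\min\{ny,\,1/(2n)\}$, so $P(y)\to0$ as $y\downarrow0$ by dominated convergence. Also $v(y)\ge0=v(0)$. Thus the origin is a minimax point, (A) holds, $K(0)=\emptyset$ and $\overline K(0)=\{0\}$.

However, for $\bar y>0$ the section $K(\bar y)$ contains $\tfrac12\bar y\,(1,2,\dots,N,0,\dots)$ for every $N$, and $\psi'_x$ takes the value $N\bar y/2$ there. By Remark 1, equation (5) has no solution.

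## REFERENCES

1. A. I. Sotskov, *Dokl. Akad. Nauk SSSR*, **189**, No. 2, 261 (1969).
2. A. Ya. Dubovitskii, A. A. Milyutin, *Zhurn. vychisl. matem. i matem. fiz.*, **5**, No. 3, 395 (1965).
3. E. G. Gol'shtein, *Theory of Convex Programming*, Transl. Math. Monographs, **36**, Amer. Math. Soc., Providence (1972).
4. W. W. Hogan, *Operations Research*, **21**, 188 (1973).
5. J. F. Bonnans, A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York (2000).
6. Y.-H. Dai, L. Zhang, *Optimality conditions for constrained minimax optimization*, arXiv:2004.09730 (2020).
7. L. Guo, J. J. Ye, J. Zhang, *Sensitivity analysis of the maximal value function with applications in nonconvex minimax programs*, arXiv:2303.01474 (2023).
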